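\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\regret}{\textsc{Regret}}

\title{The Running Time of Oracle-Efficient Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total time that a learner with an ERM oracle needs to reach small average regret against a $\sigma$-smooth adversary. Haghtalab, Han, Shetty and Yang proved a lower bound of order $\sigma^{-1/2}$, and the known general algorithms need time at least $1/\sigma$. We show that the answer is $\sigma^{-2/3+o(1)}$ when the VC dimension $d$ satisfies $\log^2(1/\sigma)\ll d\le\sigma^{-o(1)}$, and that it drops to $\sigma^{-1/2+o(1)}$ when $d\ll\log(1/\sigma)/\log\log(1/\sigma)$. Our algorithms are agnostic, work against adaptive adversaries, and call the oracle only on $\sigma^{-o(1)}$ examples at a time. Our lower bounds hold for improper randomized learners with a weighted oracle, on realizable data. In particular, worst-case online classification on $n$ points is possible in time $n^{2/3+o(1)}$ whenever $d=n^{o(1)}$, which is less than the time needed to read one hypothesis, and the exponent is optimal. With a weighted oracle, a proper learner attains the same time for real-valued classes.
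\end{abstract}

\section{Introduction}

Smoothed analysis removes much of the difference between online and offline learning. If each instance is drawn from a distribution whose density is at most $1/\sigma$ relative to a base measure, then every class of finite VC dimension is learnable online \cite{RST,HRS}. It is even learnable by an algorithm that accesses the class only through empirical risk minimization (ERM) \cite{HHSY,BDGR}. These reductions have an overhead that is polynomial in $1/\sigma$. Since $1/\sigma$ is typically exponential in the dimension of the data, this overhead dominates their cost. Our question is:
\begin{quote}\centering
\emph{How much time does it take to turn an offline optimizer into an online learner for a smoothed adversary?}
\end{quote}

\paragraph{Time to Small Regret.}
Following Hazan and Koren \cite{HK}, we count all the computation spent until the average regret is below a fixed constant. They showed that for $N$ experts and an unrestricted adversary the answer is $\widetilde\Theta(\sqrt N)$. In smoothed learning the class may be huge, and it is the adversary that is restricted. Here the answer has been open. Haghtalab, Han, Shetty and Yang \cite{HHSY} proved a lower bound of order $\sqrt{d/\sigma}$ for proper learners and pointed out that their algorithm does not meet it. That algorithm plays about $\sigma^{-1/2}$ rounds and generates about $1/\sigma$ artificial examples in each.

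\paragraph{The Barrier at $1/\sigma$.}
It is not evident that time $o(1/\sigma)$ is possible. The adversary has $1/\sigma$ disjoint regions to play in. A faster learner has neither a real nor an artificial example in most of them, and an adaptive adversary can move to an unvisited region in every round. Existing analyses pay $1/\sigma$, in rounds or in artificial examples, to rule this out.

\subsection{Main Results}

Let $W(d,\sigma)$ be the least running time in which a learner with an ERM oracle can guarantee expected average regret $1/10$, for every class of VC dimension at most $d$ and every $\sigma$-smooth adversary (Definition~\ref{def:time}).

\begin{theorem}[Time Complexity of Smoothed Online Classification]\label{thm:main}
Let $\sigma\to0$ and $d=d(\sigma)\ge1$.
\begin{enumerate}
\item If $d=\omega(\log^2(1/\sigma))$ and $d\le\sigma^{-o(1)}$, then $W(d,\sigma)=\sigma^{-2/3+o(1)}$.
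\item If $d=o(\log(1/\sigma)/\log\log(1/\sigma))$, then $W(d,\sigma)=\sigma^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

Both exponents come from tradeoffs between the number of rounds and the number $s$ of unlabeled points that the learner inspects. Table~\ref{tab} lists them.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|l|}\hline
Result & Rounds & Unlabeled points & Total time & Reference\\\hline
Poissonized FTPL & $\sigma^{-1/2}$ & $\sigma^{-3/2}$ & $\sigma^{-3/2}$ & \cite{HHSY}\\
Gaussian FTPL & $\sigma^{-1}$ & none & $\sigma^{-2}$ & \cite{VBRS}\\
Lower bound, proper learners & & & $\sigma^{-1/2}$ & \cite{HHSY}\\\hline
Upper bound & $1/(\sigma\sqrt s)$ & $s$ & $\sigma^{-2/3}$ & Thms~\ref{thm:upper}, \ref{thm:proper}\\
Lower bound, large $d$ & $1/(\sigma\sqrt s)$ & $s$ & $\sigma^{-2/3}$ & Thm~\ref{thm:lower}(a)\\\hline
Upper bound, small $d$ & $1/(\sigma s)$ & $s$ & $\sigma^{-1/2}$ & Thm~\ref{thm:small}\\
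Lower bound, $d=1$ & $1/(\sigma s)$ & $s$ & $\sigma^{-1/2}$ & Thm~\ref{thm:lower}(b)\\\hline
\end{tabular}
\caption{\small Resources for constant average regret, up to factors $\sigma^{-o(1)}$, when $d\le\sigma^{-o(1)}$. In the last four rows $s$ ranges over $[1,1/\sigma]$, and the time is given for the best $s$. Large and small $d$ are the two cases of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\paragraph{Upper Bounds and Algorithms.}
Our classification algorithms use ordinary unweighted ERM on lists of length $\sigma^{-o(1)}$. The time bounds therefore remain true when the oracle is replaced by a polynomial-time ERM algorithm and its running time is counted. The adversary may see all of the learner's coins except those that randomize the current prediction.

\paragraph{Lower Bounds.}
The lower bounds allow improper predictions, real weights, and unlimited computation between oracle calls. They charge only once for each distinct point. They therefore also hold under the accounting of \cite{HK}, in which the oracle's input can be kept and edited from call to call.

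\paragraph{Consequences for the Classical Setting.}
Every adversary on $n$ points is $(1/n)$-smooth, and our hard instances are of this form. So Theorem~\ref{thm:main} holds for worst-case online classification with $1/\sigma$ replaced by $n$. Theorem~\ref{thm:proper} further gives time $n^{2/3+o(1)}$ for every bounded experts problem with $n$ adversary actions and $\log N=n^{o(1)}$, provided that the oracle accepts weights of both signs. This is a counterpart, for the adversary's action set, of the $\sqrt N$ theorem of \cite{HK}.

\subsection{Technical Overview}

\paragraph{A Small Perturbation Stabilizes Most Points.}
Cut the horizon into $M$ windows. A learner can afford to perturb its objective with about $M^2$ randomly labeled points, each as heavy as a whole window. We show that, during any one window, the perturbed leader is then stable outside a set of mass about $1/M^2$. Membership in this set can be tested with short oracle calls.

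\paragraph{Recursing on the Unstable Set.}
Within each window we repeat the construction on the unstable set. Its perturbation is drawn from two pools, filtered down from the previous level: the $s$ unlabeled samples and the past instances. The first pool runs out at a depth with about $\sqrt s$ windows, each having an unstable set of measure about $1/s$. Because of the second pool, a smooth adversary can surprise the learner only about $1/(\sigma s)$ times within such a set. This makes $1/(\sigma\sqrt s)$ bad rounds in all. The pools shrink faster than the windows multiply, so the work is nearly linear in $s+T$. Balancing gives $s=T=\sigma^{-2/3}$.

\paragraph{Hiding Many Chains.}
The lower bound of \cite{HK} hides one chain of hypotheses, and a learner that finds a late point of the chain can skip ahead. We use about $\sqrt s$ chains of length about $1/(\sigma s)$. Each is so short that the learner probably finds none of its points. We join them using a composition of Wu \cite{Wu}, so that points found in later chains are useless.

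\subsection{Related Works}

\paragraph{Oracle-Efficient Online Learning.}
Our predictors descend from follow-the-perturbed-leader (FTPL) \cite{KV} and random playout \cite{CS,RSS}. Finite adversary action sets were studied in \cite{DS}, and smoothed adversaries in \cite{HHSY,BDGR}. Lemma~\ref{lem:rare} adapts the exchangeability argument behind the generalization bound of \cite{HHSY}. The tradeoffs in \cite{BRSim,AHR} count oracle calls, and do not charge for the length of their inputs.

\paragraph{Unknown Base Measures.}
Without samples from the base measure, about $1/\sigma$ rounds are necessary and sufficient \cite{Bla}, and this is attainable with an oracle \cite{BRS,VBRS}. Blanchard \cite{Bla} also uses a tree of time windows, with covers of the class at its nodes. Section~\ref{sec:surprise} is a localized form of the surprise argument of \cite{Xie,BRS}. Keeping only the points on which the learner is uncertain is an idea from active learning \cite{CAL}.

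\paragraph{Oracle Lower Bounds.}
The closest lower bound is Wu's \cite{Wu}, which shows that polynomially many ERM calls cannot match the halving algorithm in realizable transductive learning. We take from it the random embedding, the comparison sets, and the way instances are concatenated. We give a separate analysis that loses only a constant factor per level over logarithmically many levels, and we place hidden chains at the bottom to obtain the dependence on $s$.

\section{Preliminaries}

Let $\mu$ be a probability measure on $\cX$, and let $\cH\subseteq\{\pm1\}^{\cX}$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. For a finitely supported vector $\theta=\sum_x\theta(x)e_x$, write
\[
\ip\theta h=\sum_x\theta(x)h(x),\qquad
\Psi(\theta)=\Psi_{\cH}(\theta)=\max_{h\in\cH}\ip\theta h,\qquad
\|\theta\|=\sup_{h\in\cH}|\ip\theta h|.
\]
A list of examples $(x,y)$ corresponds to the vector $\theta=\sum ye_x$, and its empirical risk minimizers are the maximizers of $\ip\theta h$. The letter $\xi$ always denotes independent uniform signs. By chaining and Haussler's packing bound \cite{Hau}, there is an absolute constant $c_0\ge1$ such that
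\begin{equation}\label{eq:rad}
\E\Big\|\sum_{a=1}^m\xi_ae_{z_a}\Big\|\le c_0\sqrt{dm}\qquad\text{for all }z_1,\dots,z_m\in\cX.
\end{equation}
The same holds for classes $\cH\subseteq[-1,1]^{\cX}$ of pseudo-dimension at most $d$.

\subsection{Smoothed Online Learning}

In round $t$ the adversary, knowing the past, chooses a distribution for $(x_t,y_t)\in\cX\times\{\pm1\}$. The marginal of $x_t$ must have a density $p_t\le1/\sigma$ with respect to $\mu$. We write $p_t(A)=\int_Ap_t\,d\mu$. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its number of mistakes in excess of the best hypothesis is
\begin{equation}\label{eq:regret}
\regret=\frac12\Big(\Psi\Big(\sum_{t=1}^Ty_te_{x_t}\Big)-\sum_{t=1}^Ty_t\hat y_t\Big).
\end{equation}

\subsection{Oracles and Running Time}

\begin{definition}[Oracle and Cost]\label{def:time}
An \emph{ERM oracle} takes a list of examples and returns black-box access to an empirical risk minimizer. A \emph{weighted oracle} does the same for a list with real weights. A call costs the length of its list, and at least one unit. Evaluating a returned hypothesis at a point, sampling from $\mu$, playing a round, and a basic numerical operation each cost one unit.

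$W(d,\sigma)$ is the least worst-case cost of a learner that is given $d$ and $\sigma$, fixes a horizon $T\ge1$, and guarantees $\E[\regret]\le T/10$ for every $(\cX,\mu,\cH)$, every ERM oracle for $\cH$, and every $\sigma$-smooth adversary.
\end{definition}

For a target average regret $\varepsilon\in(0,1)$, put
\[
\ell=\ln(e/\sigma),\qquad g=\ln(2d\ell/\varepsilon),\qquad \Lambda(a)=\exp\big(C(a+\sqrt{a\ell})\big),
\]
where $C$ is a sufficiently large absolute constant. Thus $\Lambda(a)=\sigma^{-o(1)}$ when $a=o(\ell)$. Also $\Lambda(g)\le\sigma^{-\eta}(2d\ell/\varepsilon)^{O(1/\eta)}$ for every $\eta\in(0,1)$.

\section{A Cascade of Filters}\label{sec:cascade}

Our three algorithms share a data structure, which we analyze first. This is the only part of the upper bounds that uses smoothness.

\paragraph{Parameters.}
Fix an integer $1\le s\le1/\sigma$. Let $\alpha=\varepsilon/(C_0\ell)$ for a large absolute constant $C_0$. Each algorithm will choose integers $M,k$ and a number $\beta>0$ with
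\begin{equation}\label{eq:par}
1/\alpha\le M\le k\le M^{5\ell},\qquad\beta\le1/(2M).
\end{equation}
Let $J=\lceil\ln s/\ln(1/\beta)\rceil$, and let $T=M^L$ be the smallest power of $M$ satisfying
\begin{equation}\label{eq:T}
T\ge k^{20}M^J/(\sigma s).
\end{equation}
Then $L\ge J$. Since $M^J\le Ms$, we have $T\le k^{22}/\sigma$. Using \eqref{eq:par} and $k\ge C_0\ell$, we get
\begin{equation}\label{eq:sizes}
L\le111\ell,\qquad \ln(T/\sigma)\le k/10.
\end{equation}

\paragraph{Filters and Pools.}
Arrange the rounds as the leaves of a complete $M$-ary tree of depth $L$. We identify a node $u$ with its window of $w_u$ consecutive rounds. The learner starts by drawing $s$ \emph{base samples} from $\mu$. Just before a non-root node $u$ begins, the learner builds a \emph{filter} $F_u\subseteq\cX$. Let $G_u$ be the intersection of the filters on the path from the root to $u$, with $G_{\rm root}=\cX$. Node $u$ has two \emph{pools}, both multisets:
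\[
P_u=\{\text{base samples in }G_u\},\qquad P'_u=\{x_t\in G_u:\ t\text{ precedes }u\}.
\]
Let $\pi_u$ be the average of the uniform distributions on the nonempty pools of $u$. If both are empty, let it be the point mass at the first base sample.

The filter is defined by a \emph{score} $\kappa_u(x)=\E_\omega\,\varphi(x,\omega)$. Here $\varphi$ takes values in $[-1,1]$ and depends only on $\cH$, the parameters, and the depth of $u$. A \emph{draw} $\omega$ is a random list of at most $k^3$ base samples and past instances, each with a tag of $O(\log k)$ bits. Its law is determined by the past. The learner stores $k^3$ independent draws, lets $\hat\kappa_u$ be the resulting empirical average, and sets
\[
F_u=\{x:\hat\kappa_u(x)>2\alpha\}.
\]
It may use the same draws to estimate one further function of this form. We require that, for every node $v$, every child $u$ of $v$, and every past,
\begin{equation}\label{eq:S}
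\pi_v\{x:\kappa_u(x)>\alpha\}\le\beta/2.
\end{equation}

\begin{algorithm}[h]
\caption{The Filter Cascade}
\DontPrintSemicolon
Draw $s$ base samples from $\mu$.\;
\For{$t=1,\dots,T$}{
For each non-root node $u$ that begins at $t$, from the top down, build $F_u$, $P_u$ and $P'_u$.\;
Receive $x_t$ and test it against the filters on the path from the root to leaf $t$.\;
If $u$ is the first node with $x_t\notin F_u$, call round $t$ \emph{settled at $u$}. If there is none, call it \emph{unsettled}.\;
}
\end{algorithm}

\begin{proposition}[Guarantee of the Cascade]\label{prop:cascade}
Suppose that \eqref{eq:S} holds. Then the expected number of unsettled rounds is at most $3\alpha T$. Moreover, on an event $\cE$ of probability at least $1-1/T$:
\begin{enumerate}
\item[(a)] every estimate that is computed has error at most $\alpha$, so $\kappa_u(x_t)\le3\alpha$ if $t$ is settled at $u$;
\item[(b)] the cascade uses $(s+T)k^{O(1)}$ draws, evaluations of $\varphi$, and other operations.
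\end{enumerate}
\end{proposition}

To make the time bound hold on every run, the learner switches to a fixed hypothesis if it exceeds the budget in (b). This adds at most $1\le\alpha T$ to the expected regret. We analyze the learner without this rule.

The proof needs the following lemma. It combines the coupling of \cite{HRS} with a sample compression argument \cite{LW}.

\begin{lemma}[Filters Generalize]\label{lem:compress}
With probability at least $1-1/(2T)$, for all nodes $u$ and all $t\le T$,
\[
s\,\mu(G_u)\le2|P_u|+3k^8,\qquad
\sum_{\tau<t}p_\tau(G_u)\le2\sum_{\tau<t}\ind{x_\tau\in G_u}+3k^8.
\]
\end{lemma}

\subsection{Generalization of the Filters: Proof of Lemma~\ref{lem:compress}}

Generate $x_t$ by rejection sampling. Round $t$ has its own i.i.d.\ sequence of candidates from $\mu$, a candidate $z$ is accepted with probability $\sigma p_t(z)$, and $x_t$ is the first one accepted. Except with probability $Te^{-k}$, every $x_t$ is among the first $K=\lceil k/\sigma\rceil$ candidates of its round. Every point that the learner holds then occupies one of $s+TK$ fixed positions in an i.i.d.\ array.

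The set $G_u$ is an intersection of at most $L\le k$ filters. It is therefore a fixed function of at most $k^7$ of these points and $k^8$ further bits. Call the tuple of positions, together with the bits, a \emph{description}. By \eqref{eq:sizes}, $\ln(s+TK+1)\le k/5$, so there are at most $e^{0.9k^8}$ descriptions.

Fix a description and condition on the points at its positions. This fixes the described set $G$. Call a round \emph{free} if none of its candidates is at one of these positions. In a free round $\tau$, the instance still has density $p_\tau$ given the past and the conditioning. The conditional mean of $e^{-\ind{x_\tau\in G}}$ is therefore at most $e^{-p_\tau(G)/2}$. Hence
\[
\exp\Big(\sum_{\tau<t,\ \tau\text{ free}}\big(p_\tau(G)/2-\ind{x_\tau\in G}\big)\Big)
\]
is a nonnegative supermartingale, and it ever exceeds $e^{k^8}$ with probability at most $e^{-k^8}$. At most $k^7$ rounds are not free, so the second inequality follows for $G$. Applying the same argument to the base samples, which have density $1$, gives the first. A union bound gives total failure probability at most $Te^{-k}+2e^{-k^8/10}\le1/(2T)$. \qed

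\subsection{Bounding Time and Unsettled Rounds: Proof of Proposition~\ref{prop:cascade}}\label{sec:surprise}

\paragraph{Accuracy.}
By Hoeffding's inequality, an estimate at a point fixed before the draws has error above $\alpha$ with probability at most $2e^{-\alpha^2k^3/2}\le\delta:=2(\sigma/T)^5$. This covers base samples and past instances. It also shows that the set of points with a bad estimate has expected $\mu$-measure at most $\delta$. A later instance lands in that set with probability at most $\delta/\sigma$, even if the adversary knows the draws. At most $4T(s+T)$ estimates are computed, so (a) fails with probability at most $1/(2T)$. Let $\cE$ be the event that (a) and the conclusion of Lemma~\ref{lem:compress} both hold.

\paragraph{Pool Sizes and Time.}
Work on $\cE$, and let $u$ be a child of $v$. A point of either pool of $v$ that lies in $F_u$ has $\kappa_u>\alpha$. By \eqref{eq:S}, at most a $\beta$ fraction of each pool does so. Thus $|P_u|\le\beta|P_v|$ and $|P'_u|\le\beta|P'_v|+w_v$. By induction, a node $u$ at depth $j$ satisfies
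\begin{equation}\label{eq:pools}
|P_u|\le\beta^js,\qquad|P'_u|\le2Mw_u.
\end{equation}
To build the pools of $u$, we test $F_u$ on the pools of $v$ and on the instances already found to lie in $G_v$ during $v$. Over all nodes at depth $j$, the number of tests is at most
\[
M^j\big(\beta^{j-1}s+(2M+1)M^{L-j+1}\big)\le Ms+3M^2T.
\]
Each round needs at most $L$ further tests, and a test takes $k^3$ evaluations of $\varphi$. This proves (b).

\paragraph{Unsettled Rounds.}
Let $B=4k^8$. On $\cE$, Lemma~\ref{lem:compress} and \eqref{eq:pools} give
\[
\mu(G_u)\le B/s\quad\text{for $u$ at depth }J,\qquad\sum_{\tau<t}p_\tau(G_t)\le B\quad\text{for every leaf }t.
\]
Fix $u$ at depth $J$. For $t\in u$ we have $G_t\subseteq G_u$. Put $q_t=\sum_{\tau\in u,\,\tau<t}p_\tau$ and $\lambda=B/\alpha$. At every point $x$,
\[
\sum_{t\in u}p_t(x)\ind{q_t(x)\le\lambda/\sigma}\le(\lambda+1)/\sigma,
\]
while $p_t(x)\le q_t(x)/\lambda$ whenever $q_t(x)>\lambda/\sigma$. Integrating the first bound over $G_u$ and the second over $G_t$ yields
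\[
\sum_{t\in u}p_t(G_t)\le\frac{(\lambda+1)\mu(G_u)}\sigma+\frac{w_uB}\lambda\le\frac{17k^{17}}{\sigma s}+\alpha w_u.
\]
Sum over the $M^J$ nodes at depth $J$. By \eqref{eq:T}, $\sum_tp_t(G_t)\le2\alpha T$ on $\cE$. Round $t$ is unsettled exactly when $x_t\in G_t$, and $G_t$ is fixed before $x_t$ is drawn. So the expected number of unsettled rounds is $\E\sum_tp_t(G_t)\le2\alpha T+1\le3\alpha T$. \qed

\section{Smoothed Online Learning in Sublinear Time}

In the following theorems, $\varepsilon\in(0,1)$ and the integer $1\le s\le1/\sigma$ are arbitrary. Each learner draws $s$ samples from $\mu$ and knows nothing else about it. Longer horizons are handled by restarting.

\begin{theorem}[Upper Bound for Classification]\label{thm:upper}
There is a learner with an ERM oracle and horizon $T\le\Lambda(g)/(\sigma\sqrt s)$ such that $\E[\regret]\le\varepsilon T$ against every $\sigma$-smooth adversary. It runs in time $(s+T)\Lambda(g)$, and each oracle call has length at most $\Lambda(g)$.
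\end{theorem}

\begin{theorem}[Upper Bound for Small VC Dimension]\label{thm:small}
There is a learner with an ERM oracle and horizon $T\le\Lambda(dg)/(\sigma s)$ such that $\E[\regret]\le\varepsilon T$ against every $\sigma$-smooth adversary. It runs in time $(s+T)\Lambda(dg)$, and each oracle call has length at most $\Lambda(g)$.
\end{theorem}

\begin{theorem}[Proper Learning of Real-Valued Classes]\label{thm:proper}
Let $\cH\subseteq[-1,1]^{\cX}$ have pseudo-dimension at most $d$, and define regret by \eqref{eq:regret}. Given a weighted oracle, the guarantees of Theorem~\ref{thm:upper} are attained by a learner that chooses $h_t\in\cH$ before seeing $x_t$ and predicts $\hat y_t=h_t(x_t)$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:proper} obtain \eqref{eq:S} from the next lemma. A perturbation with $k$ points has norm of order $\sqrt k$, but the set that it leaves unstable has mass of order $1/k$. This difference is the source of the factor $\sqrt s$.

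\begin{lemma}[Unstable Points Are Rare]\label{lem:rare}
Let $\gamma>0$ and $\zeta=\gamma\sum_{a=1}^k\xi_ae_{z_a}$, where the $z_a$ are i.i.d.\ from a distribution $\pi$. Let $\theta$ be a random vector independent of $\zeta$, and put
\[
\kappa(x)=\gamma^{-1}\,\E\big[\Psi(\theta+\zeta+\gamma\xi_0e_x)-\Psi(\theta+\zeta)\big].
\]
Then $\pi\{\kappa>\alpha\}\le c_0^2d/(\alpha^2k)$.
\end{lemma}

\begin{proof}
Let $A=\{\kappa>\alpha\}$, which is a deterministic set. Draw an independent $z_0\sim\pi$. Let $h^+$ be a maximizer for $\theta+\gamma\sum_{a=0}^k\xi_ae_{z_a}$, chosen as a function of this vector. Since $\Psi(\theta+\zeta)\ge\ip{\theta+\zeta}{h^+}$, adding the term $a=0$ increases $\Psi$ by at most $\gamma\xi_0h^+(z_0)$. The $k+1$ pairs $(z_a,\xi_a)$ are exchangeable, so
\[
\alpha\pi(A)\le\E\big[\ind{z_0\in A}\xi_0h^+(z_0)\big]
=\frac1{k+1}\E\sum_{a:\,z_a\in A}\xi_ah^+(z_a)\le c_0\sqrt{\frac{d\,\pi(A)}{k+1}}.
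\]
The last step uses \eqref{eq:rad} and Jensen's inequality. Rearranging proves the lemma.
\end{proof}

In the rest of this section, expectations of potentials are over auxiliary randomness only. The history of the game and of the cascade is held fixed.

\subsection{Binary Classification: Proof of Theorem~\ref{thm:upper}}\label{sec:improper}

\paragraph{The Learner.}
Suppose that each internal node $v$ has a random \emph{potential} $V$, built from at most $k$ points drawn from $\pi_v$, such that for all $\theta$ and $x$,
\begin{equation}\label{eq:V}
|V(\theta\pm e_x)-V(\theta)|\le1,\qquad\E V(\theta)\ge\Psi(\theta),\qquad\E V(0)\le\alpha M.
\end{equation}
Let $u_1,\dots,u_M$ be the children of $v$. We summarize a completed child $u_i$ by a random vector $\chi_i$, as follows. Choose $t\in u_i$ uniformly. Set $\chi_i=y_te_{x_t}$ if $t$ was settled at $u_i$, and $\chi_i=0$ otherwise. Take these vectors independent of each other and of $V$, and put $\theta_i=\chi_1+\dots+\chi_{i-1}$. Define
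\begin{align*}
f_{u_i}(x)&=\tfrac12\E\big[V(\theta_i+e_x)-V(\theta_i-e_x)\big],\\
\kappa_{u_i}(x)&=\tfrac12\E\big[V(\theta_i+e_x)+V(\theta_i-e_x)\big]-\E V(\theta_i).
\end{align*}
The learner runs the cascade with these scores. In a round settled at $u$, it predicts a random sign whose mean is the estimate $\hat f_u(x_t)$. In an unsettled round it predicts $+1$.

\begin{lemma}[Potentials $\Rightarrow$ Regret]\label{lem:potential}
If \eqref{eq:S} and \eqref{eq:V} hold, then this learner has $\E[\regret]\le\varepsilon T/2$.
\end{lemma}

\begin{proof}
Fix $v$. Write $\Phi_i=\E V(\theta_i)$ and $w=w_v/M$. For $y=\pm1$ we have $\E V(\theta_i+ye_x)-\Phi_i=yf_{u_i}(x)+\kappa_{u_i}(x)$. Therefore
\[
w(\Phi_{i+1}-\Phi_i)=\sum_{t\text{ settled at }u_i}\big(y_tf_{u_i}(x_t)+\kappa_{u_i}(x_t)\big).
\]
Let $I_v$ be the set of rounds settled at a child of $v$, and let $\hat f_t$ be the mean of the prediction in round $t$. By \eqref{eq:V} and the convexity of $\Psi$, we have $w\Phi_{M+1}\ge\Psi(\sum_{t\in I_v}y_te_{x_t})$ and $w\Phi_1\le\alpha w_v$. So on $\cE$,
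\[
\Psi\Big(\sum_{t\in I_v}y_te_{x_t}\Big)\le\alpha w_v+\sum_{t\in I_v}(y_t\hat f_t+4\alpha).
\]
Sum over the internal nodes, using $\sum_vw_v=LT$ and the subadditivity of $\Psi$. Each unsettled round adds at most $2$ to $\Psi(\sum_ty_te_{x_t})-\sum_ty_t\hat f_t$. Outside $\cE$ this difference is at most $2T$. By Proposition~\ref{prop:cascade} and \eqref{eq:sizes},
\[
2\,\E[\regret]\le\alpha LT+4\alpha T+6\alpha T+2\le\varepsilon T.\qedhere
\]
\end{proof}

\paragraph{The Potential and the Parameters.}
Take $V(\theta)=\Psi(\theta+\sum_{a=1}^k\xi_ae_{z_a})$ with $z_a\sim\pi_v$, and set
\begin{equation}\label{eq:choice}
\Gamma=\frac{2c_0^2d}{\alpha^3},\qquad M=\big\lceil2\Gamma^2e^{\sqrt{\ell\ln\Gamma}}\big\rceil,\qquad k=\Big\lfloor\frac{\alpha^4M^2}{c_0^2d}\Big\rfloor,\qquad\beta=\frac{\Gamma^2}{M^2}.
\end{equation}
These satisfy \eqref{eq:par}, as well as
\begin{equation}\label{eq:two}
c_0\sqrt{dk}\le\alpha^2M,\qquad c_0^2d/(\alpha^2k)\le\beta/2.
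\end{equation}
Condition \eqref{eq:V} follows from Jensen's inequality, \eqref{eq:rad} and the first bound in \eqref{eq:two}. Condition \eqref{eq:S} follows from Lemma~\ref{lem:rare} with $\gamma=1$ and the second bound. Since $J-1<\ln s/(2\ln(M/\Gamma))$,
\[
M^{J-1}=(M/\Gamma)^{J-1}\,\Gamma^{J-1}\le\sqrt s\,e^{\sqrt{\ell\ln\Gamma}/2}\le M\sqrt s.
\]
Hence $T\le k^{23}/(\sigma\sqrt s)$. To evaluate $V$, make one ERM call on at most $k+M$ examples and evaluate the answer on them. The total time is $(s+T)k^{O(1)}$. Finally, $\ln\Gamma=O(g)$ gives $k^{O(1)}\le\Lambda(g)$. \qed

\subsection{Improved Bounds for Small VC Dimension: Proof of Theorem~\ref{thm:small}}

When $d$ is small, we can list all labelings of the $k$ points. The potential then costs only $d\log k$, so $k$ can be much larger than $M^2$. Keep $\Gamma$ as in \eqref{eq:choice}, and set
\[
M=\lceil\Gamma^2\rceil,\qquad k=2M^2\big\lceil e^{\sqrt{\ell\ln M/d}}\big\rceil,\qquad\beta=M/k.
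\]
Then $\ln(k+1)\le5\ell\ln M$, so \eqref{eq:par} holds. Also $d\ln(k+1)/\alpha^2\le\Gamma\ln M\le M$.

Draw $z_1,\dots,z_k$ from $\pi_v$. For $0\le m\le k$, partition $\cH$ into \emph{cells} according to the labels of $z_1,\dots,z_m$, and define
\[
V_m(\theta)=\frac1\alpha\ln\sum_{\text{cells }c}e^{\alpha\Psi_c(\theta)}.
\]
Let $V=V_m$ with $m$ uniform in $\{0,\dots,k-1\}$. By Sauer's lemma there are at most $(k+1)^d$ cells. So $\Psi\le V_m\le\Psi+\alpha M$, and \eqref{eq:V} follows.

We now verify \eqref{eq:S}. Fix $\theta$. For a cell $c$ and a point $x$, let $a_\pm$ be the maximum of $\ip\theta h$ over $h\in c$ with $h(x)=\pm1$, where an empty maximum is $-\infty$. Call $c$ \emph{undecided at $x$} if $|a_+-a_-|<2$. Give the cells probabilities proportional to $e^{\alpha\Psi_c(\theta)}$, and let $r_m(x)$ be the total probability of the undecided cells.

The two increments $\Psi_c(\theta\pm e_x)-\Psi_c(\theta)$ lie in $[-1,1]$, and they sum to zero unless $c$ is undecided. Hoeffding's lemma therefore gives
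\[
\tfrac12\big(V_m(\theta+e_x)+V_m(\theta-e_x)\big)-V_m(\theta)\le\alpha/2+r_m(x).
\]
Splitting a cell by the label of $x$ never decreases its contribution to the sum defining $V_m$. If the cell is undecided, the contribution grows by a factor of at least $1+e^{-2\alpha}$. Hence
\[
\alpha\big(V_{m+1}(\theta)-V_m(\theta)\big)\ge\ln\big(1+e^{-2\alpha}r_m(z_{m+1})\big)\ge r_m(z_{m+1})/2.
\]
Summing over $m$ gives $\sum_{m<k}r_m(z_{m+1})\le2\alpha^2M$. Let $\bar r(x)$ be the mean of $r_m(x)$ over $m$, the points $z_a$, and $\theta=\theta_i$. Then $\kappa_{u_i}\le\alpha/2+\bar r$ and $\E_{x\sim\pi_v}\bar r(x)\le2\alpha^2M/k$. Markov's inequality gives $\pi_v\{\kappa_{u_i}>\alpha\}\le4\alpha M/k\le\beta/2$. So Lemma~\ref{lem:potential} applies.

The cells can be listed by extending labelings one point at a time, with at most $2k(k+1)^d$ ERM calls. The vectors $\theta$ that we use consist of at most $M$ examples. So $\Psi_c(\theta)$ is found by one call in which each example defining $c$ is repeated $M+1$ times. Every call has length at most $k^3\le\Lambda(g)$, and the total time is $(s+T)k^{O(d)}$. Finally, $M^{J-1}\le e^{\sqrt{d\ell\ln M}}\le k^d$. Hence $T\le k^{d+22}/(\sigma s)$, and $k^{O(d)}\le\Lambda(dg)$. \qed

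\subsection{Proper Learning with Real-Valued Functions: Proof of Theorem~\ref{thm:proper}}

A proper learner cannot wait for $x_t$ before choosing a level of the cascade. We instead add the perturbations of all levels, with geometrically decreasing weights, and follow a single leader. Use the parameters \eqref{eq:choice}.

For an internal node $v$, let $\gamma_v=w_v/(\alpha M)$ and $\zeta_v=\gamma_v\sum_{a=1}^k\xi_ae_{z_a}$ with $z_a\sim\pi_v$. For a completed node $u$, let $\Theta_u=\sum_{t\in u}y_te_{x_t}$. Summarize it by $S_u=(w_u/k)\sum_{a=1}^ky_{t_a}e_{x_{t_a}}$, with each $t_a$ uniform in $u$. All these choices are independent. Then $\E S_u=\Theta_u$. By \eqref{eq:rad}, symmetrization and \eqref{eq:two},
\begin{equation}\label{eq:norms}
\E\|\zeta_v\|\le\alpha w_v,\qquad\E\|S_u-\Theta_u\|\le2c_0w_u\sqrt{d/k}\le\alpha w_u.
\end{equation}
Put $D_{\rm root}=0$. For the children $u_1,\dots,u_M$ of $v$, put
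\[
D_{u_i}=D_v+\zeta_v+\sum_{i'<i}S_{u_{i'}},\qquad
\kappa_{u_i}(x)=\gamma_v^{-1}\E\big[\Psi(D_{u_i}+\gamma_v\xi e_x)-\Psi(D_{u_i})\big].
\]
The law of $D_u$ is known when $u$ begins, and $D_u$ has at most $LMk\le k^3$ terms. Lemma~\ref{lem:rare} gives \eqref{eq:S}. The learner runs the cascade with these scores. In round $t$ it draws a fresh copy of $D_t$ and lets $h_t$ be the oracle's answer. The bounds on the horizon and the time are as in Section~\ref{sec:improper}.

\paragraph{Telescoping.}
Let $\Delta_u=\E\Psi(D_u+\Theta_u)-\E\Psi(D_u)$. Jensen's inequality and \eqref{eq:norms} give
\begin{align*}
\Delta_v&\le\E\Psi\Big(D_v+\zeta_v+\sum_iS_{u_i}\Big)-\E\Psi(D_v)\\
&\le\alpha w_v+\sum_i\big(\E\Psi(D_{u_i}+S_{u_i})-\E\Psi(D_{u_i})\big)
\le2\alpha w_v+\sum_i\Delta_{u_i}.
\end{align*}
Therefore $\Psi(\sum_ty_te_{x_t})=\Delta_{\rm root}\le2\alpha LT+\sum_t\Delta_t$.

\paragraph{Stability.}
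Let $h^+$ be a maximizer for $D_t+y_te_{x_t}$, so that $\Delta_t\le y_t\E h^+(x_t)$. Suppose that $t$ is settled at a child $u$ of $v$. Put $Y=D_t-D_u$ and $Y^+=Y+y_te_{x_t}$. Each of these consists of perturbations from $u$ and its descendants, together with examples of total weight at most $w_u$. By \eqref{eq:norms}, both have expected norm at most $2w_u$.

Optimality gives $\ip{D_u}{h_t}\ge\Psi(D_u)-2\|Y\|$ and $\ip{D_u}{h^+}\ge\Psi(D_u)-2\|Y^+\|$. Bound $\Psi(D_u+\gamma_ve_{x_t})$ from below using whichever of $h_t,h^+$ is larger at $x_t$, and bound $\Psi(D_u-\gamma_ve_{x_t})$ using the other. Adding and taking expectations,
\[
2\gamma_v\kappa_u(x_t)\ge\gamma_v\E|h^+(x_t)-h_t(x_t)|-8w_u.
\]
We have $w_u=\alpha\gamma_v$, and $\kappa_u(x_t)\le3\alpha$ on $\cE$. So $\Delta_t\le y_t\E h_t(x_t)+14\alpha$ on $\cE$. In an unsettled round the same holds with $2$ in place of $14\alpha$.

The learner's fresh copy of $D_t$ is independent of $(x_t,y_t)$ given the past. Its conditional expected gain is thus $y_t\E h_t(x_t)$. By Proposition~\ref{prop:cascade},
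\[
2\,\E[\regret]\le2\alpha LT+14\alpha T+6\alpha T+2\le\varepsilon T.
\]
This proves the theorem. \qed

\section{Computational Lower Bounds}

A learner \emph{touches} a point that has not yet appeared as an instance if it includes the point in an oracle call or evaluates a returned hypothesis there. An \emph{$(s,Q)$-learner} touches at most $s$ distinct points and makes at most $Q$ calls to a weighted oracle. It may be randomized and improper. It knows $\cX$, $\mu$ and $T$, and its other computation is free.

\begin{theorem}[Lower Bound on Rounds]\label{thm:lower}
Let $1\le s\le1/\sigma$ and $Q\ge1$ be integers. There is a constant $c_1>0$, and for each $\eta>0$ there are constants $c_\eta,C_\eta>0$, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $d\ge C_\eta\,\ell(\ell+\ln Q)$ and $T\le c_\eta/(\sigma s^{1/2+\eta})$, or
\item[(b)] $d\ge1$ and $T\le c_1/(\sigma s)$.
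\end{enumerate}
Then for every $(s,Q)$-learner there are a class of VC dimension at most $d$ on $n=\lfloor1/\sigma\rfloor$ points, a weighted oracle for it, and a fixed realizable sequence of length $T$, on which the learner makes at least $T/3$ mistakes in expectation.
\end{theorem}

A fixed sequence on $n\le1/\sigma$ points is $\sigma$-smooth for the uniform measure. The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon=1/10$. In the first case $g=o(\ell)$, and Theorem~\ref{thm:upper} with $s=\lfloor\sigma^{-2/3}\rfloor$ gives the upper bound. In the second case $dg=o(\ell)$, and we use Theorem~\ref{thm:small} with $s=\lfloor\sigma^{-1/2}\rfloor$.

Conversely, a learner with running time $W\le1/\sigma$ is a $(W,W)$-learner with $T\le W$. In the first case, for every fixed $\eta$ and all small $\sigma$, Theorem~\ref{thm:lower}(a) forces $W^{3/2+\eta}>c_\eta/\sigma$. In the second case, part (b) forces $W^2>c_1/\sigma$.
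\end{proof}

\subsection{The Hard Instances}

The notation from here on is independent of Sections 3 and 4. Fix an integer $m\ge2$, and put
\[
q=\lceil\ln(100Qn^2)\rceil,\qquad R=288mq,\qquad\delta_j=(4m)^je^{-q}.
\]

\begin{lemma}[Comparison Sets]\label{lem:net}
For every $n'\le n$ there is a set $N\subseteq\{\pm1\}^{n'}$ with $|N|\le e^{15R}$ such that $\Psi_N(\theta)\ge\ip\theta v$ for all $\theta\in\mathbb R^{n'}$ and all $v\in[-1,1]^{n'}$ with $\|v\|_2^2\le R$.
\end{lemma}

The proof is in Appendix~\ref{app:net}. A \emph{random comparison set} is obtained by multiplying all members of $N$, coordinatewise, by one uniform sign vector. It has the same property, and each of its members is uniformly distributed.

An \emph{instance of level $j$} is a random object with four components: a domain $U_j$, a sequence of distinct points, a \emph{target} that labels the sequence, and one set of hypotheses for each round, called the \emph{stage} of that round. Its class is the union of the stages, and its last stage contains the target. We only use levels with $|U_j|\le n$.

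\paragraph{Level 0.}
Let $U_0=\{1,\dots,b\}$, presented in order. Draw independent uniform $y,z\in\{\pm1\}^b$. The target is $y$, and stage $a$ consists of the two hypotheses
\begin{equation}\label{eq:chain}
(y_1,\dots,y_{a-1},\pm1,z_{a+1},\dots,z_b).
\end{equation}
We call this instance a \emph{chain}. Its class has VC dimension $1$, since for $a<a'$ the pattern $(-y_a,-z_{a'})$ never occurs.

\paragraph{Level $j+1$.}
The domain has $m$ \emph{parts}. Each part contains $576m$ copies of every point of $U_j$. For each part $i$, draw the following independently:
\begin{itemize}
\item an instance of level $j$, with class $\cH_i$ and target $h_i^\star$;
\item an \emph{embedding}, which consists of a uniformly chosen \emph{real} copy of each point of $U_j$ and an independent uniform sign for every other copy;
\item a random comparison set $N_i$ on the part.
\end{itemize}
For $h\in\cH_i$, let $\tilde h$ equal $h$ on the real copies and equal the embedding's signs elsewhere. The new sequence is the concatenation of the $m$ sequences, played on the real copies. The target is $(\tilde h_1^\star,\dots,\tilde h_m^\star)$. A stage $A$ of the $i$th instance becomes the stage
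\begin{equation}\label{eq:stage}
\{\tilde h_1^\star\}\times\dots\times\{\tilde h_{i-1}^\star\}\times\tilde A\times N_{i+1}\times\dots\times N_m.
\end{equation}

Thus $|U_j|=b(576m^2)^j$, the sequence consists of $m^j$ chains, and each stage has at most $2e^{15Rmj}$ members. Induction on \eqref{eq:stage} also gives the following property.
\begin{itemize}
\item[($*$)] The $a$th stage of a chain $c$ is the product of the pair \eqref{eq:chain} with a set $K_c$ of labelings of the remaining points. The set $K_c$ does not depend on $a$. Neither $K_c$ nor the stages of earlier chains depend on the labels of $c$.
\end{itemize}

We define the \emph{exposed data} $\cF_c$ of a chain $c$ recursively. At level $0$ it is $(y,z)$. If $c$ lies in part $i$ at level $j+1$, it consists of $N_1,\dots,N_m$, everything drawn for the earlier parts, the embedding of part $i$, and the exposed data of $c$ within the $i$th instance. It determines the examples and the stages up to the end of $c$. Let $\cH_{\le c}$ be the union of these stages.

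\begin{lemma}[Later Chains Are Hidden]\label{lem:hide}
Let $\cH$ be the class of an instance of level $j$. For every fixed $\theta\in\mathbb R^{U_j}$ and every chain $c$,
\begin{align}
\Pr\big[\Psi_{\cH}(\theta)>6\sqrt{mR}\,\|\theta\|_2\big]&\le\delta_j,\label{eq:thin}\\
\Pr\big[\Psi_{\cH}(\theta)>\Psi_{\cH_{\le c}}(\theta)\bigm|\cF_c\big]&\le\delta_j.\label{eq:hide}
\end{align}
\end{lemma}

\subsection{Hiding the Later Chains: Proof of Lemma~\ref{lem:hide}}

We use induction on $j$. At level $0$, \eqref{eq:hide} is trivial. Writing the sign in \eqref{eq:chain} as $\pm y_a$ shows that the class is a list of $2b$ uniformly distributed vectors. Hoeffding's inequality then bounds the probability in \eqref{eq:thin} by $2be^{-18mR}\le\delta_0$. Now assume both statements at level $j$.

\paragraph{An Embedded Class Loses to the Comparison Set.}
We claim that for every fixed $\theta$ on part $i$ and every value of $N_i$,
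\begin{equation}\label{eq:dom}
\Pr\big[\Psi_{\tilde\cH_i}(\theta)>\Psi_{N_i}(\theta)\big]\le\delta_j+2e^{-q}.
\end{equation}
If $\theta$ has at most $R$ nonzero entries, then $\Psi_{N_i}(\theta)=\|\theta\|_1$ and there is nothing to prove. Otherwise, let $v$ be $\theta/\lambda$ with its entries clipped to $[-1,1]$. By continuity we can choose $\lambda>0$ so that $\|v\|_2^2=R$. For every sign vector $h$,
\[
\ip\theta h\le\|\theta-\lambda v\|_1+\lambda\ip vh,\qquad\text{whereas}\qquad\Psi_{N_i}(\theta)\ge\ip\theta v=\|\theta-\lambda v\|_1+\lambda R.
\]
So it suffices to show that $\Psi_{\tilde\cH_i}(v)\le R$.

Let $v'$ be the restriction of $v$ to the real copies. Then $\|v'\|_2^2$ is a sum of independent $[0,1]$-valued variables with total mean $R/(576m)=q/2$. Hence $\E e^{\|v'\|_2^2}\le e^{q}$, and $\|v'\|_2^2\le2q$ except with probability $e^{-q}$. The class $\cH_i$ is independent of $v'$. By \eqref{eq:thin}, except with further probability $\delta_j$, the real copies contribute at most $6\sqrt{2mRq}=R/2$ to $\Psi_{\tilde\cH_i}(v)$. The other copies contribute a Rademacher sum of variance at most $R$. It exceeds $R/2$ with probability at most $e^{-R/8}\le e^{-q}$. This proves \eqref{eq:dom}.

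\paragraph{Proof of \eqref{eq:thin} at Level $j+1$.}
Let $\theta_i$ be the restriction of $\theta$ to part $i$. A union bound gives $\Psi_{N_i}(\theta_i)\le6\sqrt R\,\|\theta_i\|_2$ except with probability $e^{15R-18R}\le e^{-q}$. On part $i$, every hypothesis belongs to $\tilde\cH_i\cup N_i$. By \eqref{eq:dom}, except with probability $m(\delta_j+3e^{-q})\le\delta_{j+1}$,
\[
\Psi_{\cH}(\theta)\le6\sqrt R\sum_i\|\theta_i\|_2\le6\sqrt{mR}\,\|\theta\|_2.
\]

\paragraph{Proof of \eqref{eq:hide} at Level $j+1$.}
Let $c$ lie in part $i$, and condition on $\cF_c$. The $i$th instance is then conditioned only on its own exposed data. The instances and embeddings of the later parts keep their original law. By induction and \eqref{eq:dom}, the following both hold except with probability $m(\delta_j+2e^{-q})\le\delta_{j+1}$:
\begin{itemize}
\item the maximum of $\ip{\theta_i}{\cdot}$ over $\tilde\cH_i$ is attained in a stage no later than the end of $c$;
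\item $\Psi_{\tilde\cH_{i'}}(\theta_{i'})\le\Psi_{N_{i'}}(\theta_{i'})$ for all $i'>i$.
\end{itemize}
Take any hypothesis from a stage after $c$. It equals the targets on the parts before $i$, and on part $i$ it belongs to $\tilde\cH_i$. Replace it on part $i$ by the early maximizer, and on each later part by the best member of $N_{i'}$. Its inner product with $\theta$ does not decrease, and by \eqref{eq:stage} the result lies in $\cH_{\le c}$. \qed

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.}
Let $s'=\min\{40s,n\}$ and $b=\lfloor n/s'\rfloor\ge n/(2s')$. For (b), use a single chain. For (a), choose $m=m(\eta)$ so that $\ln m/\ln(576m^2)\ge1/2-\eta$, and use the largest level $j$ with $(576m^2)^j\le s'$. Then $|U_j|\le n$, and the sequence has length
\[
bm^j\ge\frac n{2s'}\cdot\frac{(s')^{1/2-\eta}}m\ge\frac n{2m(40s)^{1/2+\eta}}.
\]
The class has at most $2ne^{15Rmj}$ members, so its VC dimension is $O_\eta(\ell(\ell+\ln Q))$. Also $Q\delta_j\le Qne^{-q}\le1/100$.

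In both cases, for small enough $c_1$ and $c_\eta$, the sequence has at least $T$ points and $T\le n/40$. We play its first $T$ points. Pad the domain to size $n$ with points on which every hypothesis is $+1$. Order the hypotheses stage by stage, and lexicographically within a stage. The oracle returns the first maximizer in this order. Finally, rename the $n$ points by an independent uniform permutation.

\paragraph{Three Executions.}
Fix the learner's coins and a round $t$. Suppose that $t$ is the $a$th round of chain $c$. Run the learner on the same examples, up to its prediction in round $t$, in three ways:
\begin{itemize}
\item in the \emph{real} execution, the oracle uses all the stages;
\item in the \emph{truncated} execution, it uses the stages up to the end of $c$;
\item in the \emph{blind} execution, it uses the stages up to round $t$.
\end{itemize}
An execution that is about to exceed either budget is stopped and predicts $+1$. By ($*$), the blind execution is independent of $y_t$. It therefore errs with probability $1/2$.

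Given $\cF_c$ and the permutation, the queries of the truncated execution are fixed. The real execution agrees with it unless one of these queries satisfies $\Psi_{\cH}(\theta)>\Psi_{\cH_{\le c}}(\theta)$. By \eqref{eq:hide}, this has probability at most $1/100$. In case (b) the two executions are identical.

By ($*$), each hypothesis in a later stage of $c$ agrees with a hypothesis of its $a$th stage, except on the last $b-a$ points of the chain. Ties go to the earlier stage. So the truncated and blind executions agree unless the blind execution touches one of these $b-a$ points. If $b=1$, there are no such points.

If $b\ge2$, then $b\le n/(40s)$ and $s\le n/80$. Condition on the instance before renaming. Reveal the permutation one point at a time, whenever a new point is touched or presented. The blind execution depends only on the part revealed so far. So each newly touched point is uniform among at least $n-s-T$ unrevealed points. The probability of touching one of the last $b-a$ points is at most $sb/(n-s-T)<1/20$.

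The real execution therefore errs in round $t$ with probability at least $1/2-1/100-1/20>1/3$. Sum over $t$ and average over the learner's coins. Some fixed instance and permutation then force at least $T/3$ expected mistakes. \qed

\section{Discussion and Open Problems}

\paragraph{The Ends of the Tradeoff.}
At $s=1$, Theorem~\ref{thm:upper} needs $\sigma^{-1-o(1)}$ rounds, like the learners for an unknown base measure, but spends only $\sigma^{-o(1)}$ amortized time per round. At $s=\lfloor1/\sigma\rfloor$ it needs $\sigma^{-1/2-o(1)}$ rounds, like Poissonized FTPL. At that end, Theorem~\ref{thm:lower}(a) rules out polynomial-time regret $\mathrm{poly}(d,\log(T/\sigma))\,\sigma^{-a}\sqrt T$ for every $a<1/4$, as conjectured in \cite{HHSY}. The chains play no role there, and the instance is essentially Wu's composition with constant branching. The fastest learner lies strictly between the two ends.

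\paragraph{What Remains Open.}
Our bounds are tight in the exponent of $1/\sigma$ for constant average regret. We have not found the optimal dependence on $d$ or $\varepsilon$, and our learners do not attain $\sqrt T$ regret over long horizons. The lower bounds use black-box access to the returned hypotheses and an oracle with a particular rule for ties. Finally, Theorem~\ref{thm:main} leaves a range of dimensions in which we only know that the exponent lies between $1/2$ and $2/3$.

\paragraph{Open Question.}
\emph{What is the exponent of $W(d,\sigma)$ when $d$ lies between $\log(1/\sigma)/\log\log(1/\sigma)$ and $\log^2(1/\sigma)$?}

\appendix
\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We first show that $\Pr[\ip\theta\xi\ge\ip\theta v]\ge e^{-13R}$ for all $\theta$ and $v$ as in the lemma. The argument is a variant of Montgomery-Smith's lower bound for Rademacher sums \cite{MS}.

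Pad $\theta$ and $v$ with zeros so that they have more than $4R$ entries, and sort the coordinates by decreasing $|\theta_i|$. Call the first $4R$ coordinates the \emph{head} and the others the \emph{tail}. Let $a=|\theta_{4R}|$, and let $\tau$ be the Euclidean norm of the tail of $\theta$. By Cauchy--Schwarz, $\sum_{i\le4R}(1-|v_i|)\ge2R$. Hence
\begin{equation}\label{eq:head}
\ip\theta v\le\sum_{i\le4R}|\theta_i|-2Ra+\sqrt R\,\tau.
\end{equation}

Deal the tail coordinates cyclically into $4R$ groups. The squared norms of the groups differ by at most $a^2$. So each group has squared norm at least $\tau^2/(4R)-a^2$, and norm at least $\tau/(2\sqrt R)-a$. A Rademacher sum $S$ satisfies $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality and symmetry, it is at least half of its standard deviation with probability at least $3/32$.

Thus, with probability at least $2^{-4R}(3/32)^{4R}\ge e^{-13R}$, the signs $\xi$ agree with $\theta$ on the head and every group contributes at least half of its norm. The tail then contributes at least $\sqrt R\,\tau-2Ra$, and \eqref{eq:head} gives $\ip\theta\xi\ge\ip\theta v$.

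Closed halfspaces in $\mathbb R^{n'}$ have VC dimension $n'+1$. By Sauer's lemma, they cut out at most $2^{(n'+1)^2}$ subsets of the cube. Draw $\lceil(n'+1)^2e^{13R}\rceil\le e^{15R}$ independent uniform points. They miss a given subset of measure at least $e^{-13R}$ with probability at most $e^{-(n'+1)^2}$. So some outcome $N$ meets every halfspace of measure at least $e^{-13R}$. In particular, it meets $\{h:\ip\theta h\ge\ip\theta v\}$ for all $\theta$ and $v$. \qed

\end{document}
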